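# The Stability Problem of CSVIU Systems with Correlated Noise: Undecidability for Bounded Rational Laws and #P-Hardness for Gaussian Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** CSVIU (Control and State Variation Increase Uncertainty) systems are linear recursions perturbed by noise whose intensity follows the absolute values of the state components. For uncorrelated noise channels, do Val and Campos characterize stochastic stability by a perturbed Lyapunov equation. This paper shows that no algorithm extends that test to correlated channels. Fix a sufficiently large dimension and a rational discount or counter-discount factor. Fix also a bounded centered noise law with nonconstant components, rational covariance and rational extreme values. Then stability of the unforced system is decidable if and only if the covariance is diagonal. One pair of channels with arbitrarily small correlation suffices for undecidability. In the nondiagonal case, finiteness of the discounted and long-run $H_2$-norms under an additive Gaussian disturbance is also undecidable. For Gaussian channels with one correlated pair, and with the dimension as part of the input, deciding stability is #P-hard. These results concern exact tests: under weak correlation, the Lyapunov operator still approximates the growth rate.

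## 1. Introduction

The errors of a poorly known model often have a common cause, such as one badly estimated parameter that enters several equations. A stochastic description of those errors should therefore allow correlated noise channels. For linear systems with multiplicative noise this raises no difficulty, since any covariance leads to a linear recursion for the second moments, cf. [1].

The CSVIU approach [6, 7, 10] represents model errors by noise that grows with the distance from an operating point. In [6], do Val and Campos develop its stability theory and its $H_2$-norms under the hypothesis that the noise has identity covariance. The present paper asks how far that hypothesis can be relaxed. Consider

$$
\Theta:\qquad x_{k+1}=Ax_k+\bar\sigma\,\mathrm{diag}(|x_k|)\,\varepsilon_k+\sigma\omega_k, \tag{1.1}
$$

where $A,\bar\sigma\in\mathbb R^{n\times n}$, $\sigma\in\mathbb R^n$, and $|x|$ is taken componentwise. The vectors $\varepsilon_k$ are i.i.d. and centered, with law $\mu$ and covariance $R$. The scalars $\omega_k$ are i.i.d. standard Gaussian and independent of them. We write $\Theta_0$ for the unforced system, in which $\sigma=0$.

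For $R=I$, this is the model of [6] with full-state output and without the state-independent part of the model noise ($C=I$ and $\sigma_x=0$ in its notation). Lower bounds for this subclass apply to the whole class.

For $\alpha>0$, set $\mathcal E^{\kappa,\alpha}(x)=\sum_{k=0}^{\kappa}\alpha^kE_x\|x_k\|^2$. The discounted and long-run norms of $\Theta$ are

$$
\mathcal E_2^\alpha=\lim_{\kappa\to\infty}\mathcal E^{\kappa,\alpha}(0)\quad(\alpha<1),\qquad
\mathcal P_2=\limsup_{\kappa\to\infty}\frac1\kappa\,\mathcal E^{\kappa-1,1}(0).
$$

**Stochastic Stability.** We use the notions of [6, Definitions 1.1 and 1.2].

**Definition 1.1.** A system is *$\alpha$-stable* if either

i) $\alpha<1$ and $\sup_\kappa\mathcal E^{\kappa,\alpha}(x)<\infty$ for every $x$; or

ii) $\alpha\ge1$ and $\mathcal E^{\kappa,\alpha}(x)\le K_0\|x-\bar x_\kappa\|^2+K_1\kappa\alpha^\kappa$ for all $x$ and $\kappa>0$, with constants $K_0,K_1$ and uniformly bounded vectors $\bar x_\kappa$.

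It is *stochastically stable* if $\lim_\kappa\kappa^{-1}\mathcal E^{\kappa-1,1}(x)$ is bounded by a constant independent of $x$.

Proposition 2.2 of [6] reduces these notions to a linear matrix equation. A small example shows what correlation changes. Let the noise have unit variances, with $R_{12}=\eta$ and with $\varepsilon_3$ symmetric. Writing $+$ for the next time step, take

$$
u^+=tc+|c|\varepsilon_3,\qquad v^+=c,\qquad c^+=\beta\,(|u|\varepsilon_1+|v|\varepsilon_2).
$$

Every two steps, $Ec^2$ is multiplied by $\beta^2(2+t^2+2\eta E|t+\varepsilon_3|)$. If $\eta\ne0$, the stability region therefore depends on more than the second moments of the noise. One might still hope for an exact test once the law is fixed and simple.

Our main result, Theorem 3.7, excludes this. It applies to every bounded centered law in dimension $n\ge40000$ with nonconstant components, rational covariance and rational extreme values. For such a law and each rational $\alpha>0$, the $\alpha$-stability of $\Theta_0$ is decidable **if and only if $R$ is diagonal**.

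For example, let all channels be fair signs, independent except that the first two agree with probability $(1+\eta)/2$. The problem is solvable in polynomial time for $\eta=0$. For every rational $\eta$ with $0<|\eta|\le1$ it is undecidable, already for $n=300$. For Gaussian noise with one correlated pair and unrestricted dimension, we prove the weaker conclusion of #P-hardness.

Stability is known to be undecidable for saturated linear systems [2], constrained random walks [8] and linear model predictive control [9]. The Lyapunov exponent of a random matrix product is not computable [13]. Those constructions choose the transition rule or the law of the random matrices freely. Here the noise law is prescribed, the conditional mean is linear, and each noise component multiplies a single state component. Moreover, the conditional covariance can be within a factor $1\pm\eta$ of that of a linear system.

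The closest earlier idea is due to Protasov [11]. He characterizes common invariant cones of matrices by an equality of two growth rates, and proves that their existence is undecidable. From that work we take the principle that an absolute value has no effect when a cone is preserved. We also use two familiar devices from matrix undecidability proofs: squaring a matrix entry [3] and restarting a product [4]. The additional work is to simulate matrix products with prescribed scalar channels, and to let one correlated pair dissipate energy exactly when a product with a zero corner exists. We know of no earlier lower bound for the CSVIU stability problem.

Section 2 treats the growth rate, the diagonal case and a realization lemma. Section 3 proves the dichotomy and its consequences for the norms. Section 4 treats Gaussian noise, and Section 5 concludes.

## 2. Energy Growth and Stability

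We write $r(\cdot)$ for the spectral radius, $\mathrm{Diag}(U)$ for the diagonal part of $U$, and $\mathbf 1$ for the vector of ones. Also, $\|x\|_U^2=x^\top Ux$. A noise symbol without a time index denotes a generic sample, and its subscript then indicates a component. The inputs of all decision problems are rational.

The *growth rate* of $\Theta_0$ is

$$
\rho=\lim_{k\to\infty}\Big(\max_{\|x\|=1}E_x\|x_k\|^2\Big)^{1/k}.
$$

The limit exists because positive homogeneity and the Markov property make the maxima submultiplicative.

**Lemma 2.1.**

i) If $\alpha\rho<1$, then $\Theta_0$ is $\alpha$-stable, and it is stochastically stable when $\alpha=1$. Moreover, for every $\sigma$, system $\Theta$ has $\mathcal E_2^\alpha<\infty$ when $\alpha<1$, and $\mathcal P_2<\infty$ when $\alpha=1$.

ii) If $\inf_k\alpha^kE_x\|x_k\|^2>0$ for some initial state of $\Theta_0$, then $\Theta_0$ is not $\alpha$-stable. When $\alpha=1$, it is not stochastically stable either.

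*Proof.* (i) For $\Theta_0$ we have $\mathcal E^{\kappa,\alpha}(x)\le K_0\|x\|^2$, which gives the stability claims.

For the norms, choose $b>0$ with $\rho<b^2<1/\alpha$, taking $b>1$ if $\alpha<1$. Choose $m\ge1$ such that $E_x\|x_m\|^2\le b^{2m}\|x\|^2$ for $\Theta_0$. Run $\Theta$ and $\Theta_0$ from the same state with the same $\varepsilon_k$. The one-step map has Lipschitz constant at most $\|A\|+\|\bar\sigma\|\|\varepsilon_k\|$. After $m$ steps, the two states therefore differ in $L^2$ by at most a constant $K$ independent of the initial state. Hence $\Theta$ satisfies

$$
\|x_{k+m}\|_{L^2}\le b^m\|x_k\|_{L^2}+K .
$$

Thus $\|x_k\|_{L^2}$ is bounded if $\alpha=1$, and is $O(b^k)$ if $\alpha<1$.

(ii) The energy from $x$ diverges, which settles $\alpha<1$. For $\alpha\ge1$, apply Definition 1.1(ii) to $tx$, divide by $t^2$, and let $t\to\infty$. This gives $\mathcal E^{\kappa,\alpha}(x)\le K_0\|x\|^2$ for all $\kappa$, a contradiction. For $\alpha=1$, the average power from $tx$ is at least a positive multiple of $t^2$. ∎

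For a diagonal $\Sigma\succeq0$, define the linear-positive operator

$$
\mathcal L_\Sigma(U)=A^\top UA+\Sigma\,\mathrm{Diag}(\bar\sigma^\top U\bar\sigma).
$$

The next proposition contains the Lyapunov test of [6] in the present setting. Its proof is standard.

**Proposition 2.2.** If $0\preceq\Sigma_-\preceq R\preceq\Sigma_+$ with $\Sigma_\pm$ diagonal, then $r(\mathcal L_{\Sigma_-})\le\rho\le r(\mathcal L_{\Sigma_+})$. If $R$ is diagonal, then $\Theta_0$ is $\alpha$-stable if and only if $\alpha\, r(\mathcal L_R)<1$. For rational data this is decidable in polynomial time. The case $\alpha=1$ also characterizes stochastic stability.

*Proof.* For $U\succeq0$,

$$
E_x\|x_1\|_U^2=\|Ax\|_U^2+\mathrm{tr}\big(R\,\mathrm{diag}(|x|)\,\bar\sigma^\top U\bar\sigma\,\mathrm{diag}(|x|)\big).
$$

This expression is monotone in $R$, and equals $x^\top\mathcal L_\Sigma(U)x$ at $R=\Sigma$. Iteration gives

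$$
x^\top\mathcal L_{\Sigma_-}^k(I)x\le E_x\|x_k\|^2\le x^\top\mathcal L_{\Sigma_+}^k(I)x,
$$

and the bounds on $\rho$ follow.

Let $R$ be diagonal. If $\alpha r(\mathcal L_R)<1$, Lemma 2.1(i) applies. Otherwise, a Perron–Frobenius eigenmatrix $U\succeq0$ satisfies $\alpha^kE_x\|x_k\|_U^2\ge\|x\|_U^2$, and Lemma 2.1(ii) applies. Finally, $\alpha r(\mathcal L_R)<1$ holds exactly when $U-\alpha\mathcal L_R(U)=I$ has a unique solution and that solution is positive definite. ∎

### 2.1. Channel Recursions

It is easier to design systems in which only the first two channels are dependent. Let $\hat\varepsilon\in\mathbb R^q$ have independent blocks $(\hat\varepsilon_1,\hat\varepsilon_2),\hat\varepsilon_3,\dots,\hat\varepsilon_q$, each distributed as the corresponding block of $\varepsilon$. A *channel recursion* on $\mathbb R^p$ is

$$
x^+=Gx+\sum_{i=1}^q b_i\,|f_i(x)|\,\hat\varepsilon_i+b_0\,\omega, \tag{2.1}
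$$

with independent noise samples at different times. The matrix $G$, the vectors $b_i$ and the linear forms $f_i$ are rational. Let $\hat\rho$ be its growth rate when $\omega$ is removed.

**Lemma 2.3.** Let $T=q-1$ and $n\ge q+2Tp$. If the corresponding blocks of $\varepsilon$ are already independent, one may instead take $T=1$ and $n\ge q+p$. From (2.1) one can compute, in polynomial time, a system $\Theta$ and a linear map of initial states with the following properties.

i) $\rho^T=\hat\rho$ and $r(A)^T=r(G)$.

ii) For $k\ge0$ and $0\le j<T$, some $p$ coordinates of the state of $\Theta$ at time $kT+j$ have the law of the state of (2.1) at time $k$. The same holds when $\omega$ is removed from both systems.

*Proof.* Consider first any recursion $Y^+=G'Y+B'\mathrm{diag}(|FY|)\varepsilon+b'\omega$ that uses the first $q$ components of $\varepsilon$. Add $q$ leading coordinates $Z$ and set

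$$
\begin{pmatrix}Z\\ Y\end{pmatrix}^{+}=\begin{pmatrix}F\\ I\end{pmatrix}\big(G'Y+B'\mathrm{diag}(|Z|)\varepsilon+b'\omega\big).
$$

After padding with zero rows and columns, this has the form (1.1). The identity $Z=FY$ holds from time one onward, and from time zero if imposed initially. This proves the case $T=1$.

In general, we obtain independence by using the blocks at different times. Let $I_1=\{1,2\}$, and $I_j=\{j+1\}$ for $2\le j\le T$. Let $Y$ consist of $T$ registers $(x^j,w^j)\in\mathbb R^{2p}$, updated by

$$
\begin{aligned}
S^j&=w^j+\sum_{i\in I_j}b_i|f_i(x^j)|\varepsilon_i,\\
(x^{j+1},w^{j+1})^+&=(x^j,S^j)\qquad(j<T),\\
(x^1,w^1)^+&=(Gx^T+S^T+b_0\omega,\ 0).
\end{aligned}
$$

Each $\varepsilon_i$ multiplies a single absolute value, so the first paragraph applies.

The contents of the registers circulate without interacting. A content $(x,0)$ in the first register returns there after $T$ steps. During that circuit it undergoes one step of (2.1), because its noise blocks come from distinct times. Placing $(x_0,0)$ in the first register and zero in the others gives (ii).

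From an arbitrary initial state, every content begins such circuits within $T+1$ steps. Summing second moments over the contents gives $\rho^T\le\hat\rho$, and (ii) gives equality. The same argument with zero noise gives $r(A)^T=r(G)$. ∎

## 3. Bounded Noise and Undecidability

**Definition 3.1.** A centered law $\mu$ is a *bounded rational law* if its covariance is rational and, for each $i$, the convex hull of the support of $\varepsilon_i$ is an interval $[l_i,h_i]$ with rational endpoints $l_i<h_i$.

No symmetry or independence is required, and $R$ may be singular. We use two known results.

**Proposition 3.2.**

i) (*Zero in the corner*, [5].) It is undecidable whether two given matrices $M_+,M_-\in\mathbb Z^{9\times9}$ have a product $M_{w_m}\cdots M_{w_1}$, with $m\ge1$ and $w_i\in\{+,-\}$, whose $(1,1)$ entry is zero.

ii) (*Meyer's theorem*, [12, Chapter IV].) A nondegenerate indefinite rational quadratic form in at least five variables has a nontrivial rational zero.

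Call the pair $M_\pm$ *solvable* if a product as in (i) exists. For the construction, fix a rational $\alpha>0$ and a bounded rational law with $R_{12}\ne0$.

### 3.1. The Construction

**The noise.** For distinct $i,j\ge3$, choose rationals $\theta,\theta'$ with

$$
\theta(l_i+h_i)+\theta'(l_j+h_j)=0,\qquad |\theta|(h_i-l_i)+|\theta'|(h_j-l_j)=2 .
$$

Then $\theta\hat\varepsilon_i+\theta'\hat\varepsilon_j$ is centered and has positive rational variance. It takes values in $[-1,1]$, with both endpoints in its support.

Put $d=93$. Using disjoint pairs of channels, form $99$ independent variables of this kind, named

$$
\zeta=(\zeta_0,\dots,\zeta_d),\qquad \xi,\qquad \vartheta_1,\dots,\vartheta_4 .
$$

Together with $(\hat\varepsilon_1,\hat\varepsilon_2)$, they use $q=200$ channels. Let $T$ be as in Lemma 2.3, and let $h$ be a rational bound on $|\varepsilon_1|$ and $|\varepsilon_2|$.

**The matrix products.** Identify the pairs $(Y,t)$, with $Y$ a symmetric $9\times9$ matrix and $t$ a scalar, with $\mathbb R^{46}$. The coordinates are $t$ and the upper triangular entries of $Y$. Set

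$$
\hat M_\pm(Y,t)=(M_\pm YM_\pm^\top,t),\qquad v=(e_1e_1^\top,1),\qquad \ell_0(Y,t)=Y_{11}-t.
$$

For a word $w$, write $\hat M_w=\hat M_{w_m}\cdots\hat M_{w_1}$, and define $M_w$ likewise. Then

$$
\ell_0(\hat M_wv)=(M_w)_{11}^2-1. \tag{3.1}
$$

This equals $-1$ if the corner entry vanishes. It is nonnegative otherwise, including for the empty word.

For $c\in\mathbb R$ and $z=(z^0,z^1,z^2)\in\mathbb R\times\mathbb R^{46}\times\mathbb R^{46}=\mathbb R^d$, define

$$
F_+(c,z)=\gamma\,(c,\ z^0v+\hat M_+z^2,\ 0),\qquad
F_-(c,z)=\gamma\,(0,\ \hat M_-z^2,\ z^1).
$$

The signs $+,+$ load a multiple of $v$ into $z^1$ and clear $z^2$. Each subsequent pair of signs $-,w_i$ multiplies $z^1$ by $\gamma^2\hat M_{w_i}$ and again leaves $z^2=0$.

Put $\ell(z)=\ell_0(z^1)$, so that $|\ell(z)|\le\|z\|_1$. The vector

$$
g=(c,\ c+z_1,\dots,c+z_d)
$$

is an invertible linear function of $(c,z)$, so $F_\pm(c,z)=B_\pm g$ for some matrices $B_\pm$. Set $D=d+2$ and $\delta=1/(4D)$. Choose a rational $\gamma>0$ so small that the $\ell_1$ operator norms of $B_\pm$ are at most $\delta$.

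**The recursion.** The state is $x=(c,z,s,a,u)\in\mathbb R^{97}$. Define the random map $x^+=\Phi(x)$ by

$$
\begin{aligned}
c^+&=c+|c|\sum_{j=1}^4t_j\vartheta_j+\beta\big(|u|\hat\varepsilon_1-\mathrm{sign}(R_{12})\,|c|\hat\varepsilon_2\big),\\
z^+&=\tfrac12(B_++B_-)g+\tfrac12(B_+-B_-)\,\mathrm{diag}(|g|)\,\zeta,\\
s^+&=\langle|g|,\zeta\rangle,\\
a^+&=\langle\mathbf 1,g\rangle+\delta\,(a-|s|\xi),\\
u^+&=\ell(z)+a-|s|\xi .
\end{aligned} \tag{3.2}
$$

This is a channel recursion. If $g\ge0$ and $\zeta=\pm\mathbf 1$, it applies $F_\pm$ to $z$ exactly. Any other value of $\zeta$ introduces an error in $z$, but it adds a larger amount to $a-|s|$. Errors therefore cannot make $u$ negative, whereas a zero corner entry can.

To measure the state, put

$$
N(x)=\max\Big\{\|z\|_1,\ \frac{|a|+|s|}{8D},\ \frac{|u|}{18D}\Big\},\qquad \|x\|_*=\max\{|c|,N(x)\}.
$$

Let $\mathbf e$ be the state with $c=1$ and all other coordinates zero.

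**Lemma 3.3.** One can compute rationals $\lambda,\beta>0$ and $t_1,\dots,t_4$, and a rational quadratic form $V(x)=x^\top Lx\ge c^2$, such that $\rho_0:=\alpha^{-T}\lambda^{-2}>1$ and the following hold. Whenever $|\zeta_i|,|\xi|,|\vartheta_j|\le1$ and $|\hat\varepsilon_1|,|\hat\varepsilon_2|\le h$,

$$
N(x^+)\le\tfrac12\|x\|_*,\qquad |c^+-c|\le\tfrac14\|x\|_* . \tag{3.3}
$$

Moreover, with $H(x)=2\beta^2|R_{12}|V(\mathbf e)\,(|uc|-uc)\ge0$,

$$
E[V(x^+)\mid x]=\rho_0V(x)-H(x). \tag{3.4}
$$

*Proof.* If $\|x\|_*=1$, then $\|g\|_1\le D$. Consequently,

$$
\|z^+\|_1\le2\delta D=\tfrac12,\qquad |a^+|+|s^+|\le2D+8D\delta\le4D,\qquad |u^+|\le1+8D\le9D .
$$

This proves the first bound in (3.3), for any $\beta$ and $t_j$. The same bound holds if the absolute value signs in (3.2) are deleted.

Let $v_j=E\vartheta_j^2$ and $v_*=\min_jv_j\le1$. Choose a rational $\lambda>0$ such that $1<\rho_0\le1+v_*/256$.

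Consider the linear recursion obtained from (3.2) by deleting the absolute value signs and setting all $t_j=0$. Let $\mathcal M_\beta$ be its second-moment operator, defined by $x^\top\mathcal M_\beta(U)x=E\|x^+\|_U^2$. When $\beta=0$, the coordinate $c$ is constant and $\|x^+\|_*\le\|x\|_*$. Hence $r(\mathcal M_0)\le1$. By continuity, there is a rational $\beta$ with

$$
0<\beta\le\frac1{152Dh},\qquad r(\mathcal M_\beta)<\rho_0 .
$$

It can be found by repeated halving, testing the second condition by a Lyapunov equation. Set

$$
L=(\rho_0I-\mathcal M_\beta)^{-1}(\mathbf e\mathbf e^\top)=\sum_{k\ge0}\rho_0^{-k-1}\mathcal M_\beta^k(\mathbf e\mathbf e^\top).
$$

This matrix is rational. In the linear recursion $c_k$ is a martingale, so $V(x)\ge c^2/(\rho_0-1)\ge c^2$.

Apply Meyer's theorem to $\sum_{j\le4}v_jt_j^2-t_5^2/V(\mathbf e)$. A nontrivial zero has $t_5\ne0$, so there are rationals $t_j$ with $\sum_{j\le4}v_jt_j^2=1/V(\mathbf e)$. They can be found by enumeration. They satisfy

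$$
\sum_{j\le4}|t_j|\le2\sqrt{(\rho_0-1)/v_*}\le\tfrac18 .
$$

Since also $\beta h(18D+1)\le1/8$, the second bound in (3.3) follows.

Finally, compare $E[V(x^+)\mid x]$ with $x^\top\mathcal M_\beta(L)x=\rho_0V(x)-c^2$. The channels $\vartheta_j$ add $c^2V(\mathbf e)\sum_jv_jt_j^2=c^2$. Absolute values do not change the squared term of any other channel. The only cross term comes from $(\hat\varepsilon_1,\hat\varepsilon_2)$. It equals $-2\beta^2|R_{12}|V(\mathbf e)$ times $|uc|$ in (3.2), and the same constant times $uc$ in the linear recursion. This proves (3.4). ∎

By (3.3), the set $\mathcal K=\{x:N(x)\le|c|\}$ is invariant. On $\mathcal K$ the coordinate $c$ keeps its sign, and $\frac34|c|\le|c^+|\le\frac54|c|$. If $x\in\mathcal K$ and $c\ge0$, then $g\ge0$.

### 3.2. Conservation and Dissipation of Energy

Let $\mathcal C_0$ be the closed convex cone generated by all vectors $\hat M_wv$, including $v$. Put $\mathcal C=\mathbb R_+\times\mathcal C_0\times\mathcal C_0$. With distances taken in the $\ell_1$ norm, define

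$$
\psi(x)=a-|s|-\mathrm{dist}(z,\mathcal C),\qquad
\mathcal S=\{x:\ N(x)\le c,\ \psi(x)\ge0,\ u\ge0\}.
$$

The set $\mathcal S$ contains $\mathbf e$ and is closed under positive scaling. The function $H$ vanishes on it.

**Lemma 3.4.** If $M_\pm$ is not solvable, then $\mathcal S$ is invariant under $\Phi$, and $E_{\mathbf e}V(x_k)=\rho_0^kV(\mathbf e)$ for all $k$. Moreover, some noise path in the support takes $\mathbf e$ to the interior of $\mathcal S$ in two steps.

*Proof.* Let $N(x)\le c$, so that $g\ge0$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma s^+=|s^+|$, and put

$$
\Delta=\langle\mathbf 1,g\rangle-|s^+|=\sum_ig_i|\zeta_i-\varsigma|\ge0 .
$$

From (3.2),

$$
z^+=F_\varsigma(c,z)+\tfrac12(B_+-B_-)\,\mathrm{diag}(g)(\zeta-\varsigma\mathbf 1).
$$

The map $F_\varsigma(c,\cdot)$ preserves $\mathcal C$ and is $\delta$-Lipschitz. Therefore

$$
\mathrm{dist}(z^+,\mathcal C)\le\delta\,\mathrm{dist}(z,\mathcal C)+\delta\Delta .
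$$

Since $\xi\le1$, we also have $a^+-|s^+|\ge\Delta+\delta(a-|s|)$. By (3.1) and the hypothesis, $\ell\ge0$ on $\mathcal C$, so $\ell(z)\ge-\mathrm{dist}(z,\mathcal C)$. These inequalities give

$$
\psi(x^+)\ge\delta\psi(x)+(1-\delta)\Delta,\qquad u^+\ge\psi(x). \tag{3.5}
$$

Thus $\mathcal S$ is invariant, and (3.4) gives the formula for $E_{\mathbf e}V(x_k)$.

Starting from $\mathbf e$, take $\zeta_0=1$ and $\zeta_1=-1$ in the first step. Then $\Delta>0$, so $\psi(x_1)>0$. By (3.5) and (3.3), all three inequalities defining $\mathcal S$ are strict at $x_2$. ∎

**Lemma 3.5.** If $M_\pm$ is solvable, then the growth rate of $\Phi$ is strictly smaller than $\rho_0$.

*Proof.* Let $w_1\dots w_m$ give a zero corner entry, and start from $x\in\mathcal K$ with $c_0>0$. Consider noise paths with $\xi=1$ and $\zeta=\varsigma\mathbf 1$ at every step, where the sign $\varsigma$ may vary. The other noises take arbitrary values within their bounds. Along such a path,

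$$
z^+=F_\varsigma(c,z),\qquad a^+-|s^+|=\delta(a-|s|),\qquad u^+=\ell(z)+a-|s| .
$$

Use $j$ arbitrary signs, followed by $+,+,-,w_1,\dots,-,w_m$. Then $z^1_{j+2m+2}=\gamma^{2m+2}c_j\hat M_wv$. At time $J=j+2m+3$, equation (3.1) and the bound $c_j\ge(3/4)^jc_0$ give

$$
u_J\le c_0\big(-\gamma^{2m+2}(3/4)^j+8D\,\delta^{\,j+2m+2}\big).
$$

Since $\delta<3/4$, we can fix $j$, independently of $x$, so that the right side is negative. Then $u_Jc_J<0$. Negating the state and all noise values negates the trajectory. Hence the same conclusion holds for $c_0<0$, with $\zeta$ and $\xi$ negated.

These paths can be chosen in the support of the noise. By continuity, $E_xH(x_J)>0$ for every $x\in\mathcal K\setminus\{0\}$. This expectation is continuous in $x$ and positively homogeneous of degree two. Compactness therefore gives $b>0$ such that $E_xH(x_J)\ge b\|x\|_*^2$ on $\mathcal K$.

Now let $x$ be arbitrary. Summing (3.4) gives $\sum_k\rho_0^{-k-1}E_xH(x_k)\le V(x)$. By the Markov property,

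$$
\sum_{k\ge0}\rho_0^{-k}E_x\big[\|x_k\|_*^2;\ x_k\in\mathcal K\big]\le b^{-1}\rho_0^{J+1}V(x).
$$

If $x_k\notin\mathcal K$, then no earlier state lies in $\mathcal K$, and (3.3) gives $\|x_k\|_*\le2^{-k}\|x\|_*$. Thus, for some $K>1$,

$$
\|x\|_*^2\le W(x):=\sum_{k\ge0}\rho_0^{-k}E_x\|x_k\|_*^2\le K\|x\|_*^2 .
$$

It follows that $\rho_0^{-1}E_xW(x_1)=W(x)-\|x\|_*^2\le(1-1/K)W(x)$. The growth rate is therefore at most $(1-1/K)\rho_0$. ∎

### 3.3. Persistent Noise and the $H_2$-Norms

The system used in the reduction is the scaled and forced channel recursion

$$
x^+=\lambda\Phi(x)+\omega\,\mathbf e . \tag{3.6}
$$

The disturbance can push the state out of $\mathcal S$. The next lemma shows that the resulting dissipation does not make the norms finite.

**Lemma 3.6.** Suppose $M_\pm$ is not solvable, and start (3.6) at zero. If $\alpha<1$, then $\sum_k\alpha^{Tk}E\|x_k\|^2=\infty$. If $\alpha=1$, then $\kappa^{-1}\sum_{k<\kappa}E\|x_k\|^2\to\infty$.

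*Proof.* Put $\hat\alpha=\alpha^T$. By (3.4), $\hat\alpha E[V(x^+)\mid x]\ge V(x)$ on $\mathcal S$. If $\alpha<1$, set $c_*=1$. If $\alpha=1$, then $\lambda<1$, and we set $c_*=2/(1-\lambda)$.

Start first in $\mathcal S\cap\{c\ge c_*\}$, and let $\tau$ be the exit time from this set. If $k<\tau$ and $\lambda c_k\ge4|\omega_k|+2c_*$, then

$$
c_{k+1}\ge\tfrac12\lambda c_k\ge\max\{c_*,N(x_{k+1})\}.
$$

The other two conditions defining $\mathcal S$ do not involve $c$, so no exit occurs at that step. Consequently $\|x_{k+1}\|_*\le6|\omega_k|+3c_*$ on $\{\tau=k+1\}$. Since $\omega_k$ is independent of $\{\tau>k\}$, there is a constant $K$ such that

$$
E[V(x_{k+1});\tau=k+1]\le K\,P(\tau>k).
$$

By induction,

$$
\hat\alpha^kE_x[V(x_k);\tau>k]\ge c_0^2-K\sum_{j\ge0}\hat\alpha^jP_x(\tau>j).
$$

For $\alpha<1$, the sum is at most $1/(1-\hat\alpha)$. For $\alpha=1$, before exit we have $E[\,|c^+|\mid x]\le\lambda c+1\le c-1$. The sum then equals $E_x\tau$, which is at most $c_0$. In both cases there is $c^*\ge c_*$ such that

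$$
\hat\alpha^kE_x[V(x_k);\tau>k]\ge1\qquad\text{for all }k\text{ and all }x\in\mathcal B:=\mathcal S\cap\{c\ge c^*\}. \tag{3.7}
$$

Every state reaches $\mathcal B$ in three steps with positive probability. Indeed, $x_1/\omega_0\to\mathbf e$ as $\omega_0\to\infty$. Continue with the two-step path of Lemma 3.4 and with $\omega_1=\omega_2=0$. For large $\omega_0$, this path lies in the support and ends in the interior of $\mathcal B$, as do all nearby paths. Together with (3.7), this proves the case $\alpha<1$.

For $\alpha=1$, suppose the averaged second moments stay bounded along a subsequence. The corresponding averaged laws are then tight. Since the chain is Feller, a limit point $\pi$ is invariant, and it has finite second moment. By the preceding paragraph, $\pi(\mathcal B)>0$.

For the stationary chain, the events $\Omega_k=\{x_0\in\mathcal B,\ \tau>k\}$ have probabilities tending to zero. All the variables $V(x_k)$ have the same integrable law, so $E_\pi[V(x_k);\Omega_k]\to0$. But (3.7) bounds this expectation below by $\pi(\mathcal B)$, a contradiction. ∎

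### 3.4. The Dichotomy

**Theorem 3.7.** Fix a rational $\alpha>0$ and a bounded rational law $\mu$ on $\mathbb R^n$, with $n\ge40000$ and covariance $R$. If $R$ is diagonal, the $\alpha$-stability of $\Theta_0$ is decidable in polynomial time. If $R$ is not diagonal, each of the following properties of the rational system data is undecidable:

i) $\Theta_0$ is $\alpha$-stable;

ii) $\alpha\rho<1$;

iii) for $\alpha<1$, the norm $\mathcal E_2^\alpha$ of $\Theta$ is finite;

iv) for $\alpha=1$, $\Theta_0$ is stochastically stable;

v) for $\alpha=1$, the norm $\mathcal P_2$ of $\Theta$ is finite.

For $\alpha=1$, undecidability persists under the restriction $r(A)<1$. If $R_{12}\ne0$ and the blocks $(\varepsilon_1,\varepsilon_2),\varepsilon_3,\dots,\varepsilon_n$ are independent, then $n\ge300$ suffices.

*Proof.* The diagonal case is Proposition 2.2. Otherwise, permute state and noise coordinates together so that $R_{12}\ne0$.

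Given $M_\pm$, compute (3.6) and apply Lemma 2.3 with $q=200$ and $p=97$. This requires $200+2\cdot199\cdot97=38806$ coordinates in general, and $297$ in the independent case. Without $\omega$, the trajectories of (3.6) are those of $\Phi$ multiplied by $\lambda^k$.

If $M_\pm$ is solvable, Lemma 3.5 gives $\rho^T<\lambda^2\rho_0=\alpha^{-T}$. All the applicable properties then hold by Lemma 2.1(i).

If $M_\pm$ is not solvable, Lemma 3.4 gives $\alpha^{Tk}E_{\mathbf e}V(x_k)=V(\mathbf e)$ for the unforced version of (3.6). By Lemma 2.3(ii), the hypothesis of Lemma 2.1(ii) holds, so (i), (ii) and (iv) fail. Properties (iii) and (v) fail by Lemmas 3.6 and 2.3(ii).

Each property is thus equivalent to solvability, which is undecidable by Proposition 3.2(i). Finally, with zero noise, (3.2) does not increase $\|x\|_*$. Hence $r(A)^T\le\lambda$, and $\lambda<1$ when $\alpha=1$. ∎

For diagonal covariance, the Lyapunov solution also bounds the energy of a stable system. This quantitative statement cannot be extended either.

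**Corollary 3.8.** In the nondiagonal case of Theorem 3.7, there is no total computable function $f(A,\bar\sigma)$ such that every $\alpha$-stable system $\Theta_0$ satisfies

$$
\sum_{k\ge0}\alpha^kE_x\|x_k\|^2\le f(A,\bar\sigma)\,\|x\|^2\qquad\text{for all }x .
$$

*Proof.* Suppose the shortest product with zero corner has length $m$. Define $\mathcal C^{(k)}$ like $\mathcal C$, using only words of length at most $k$. For $c\ge0$, the maps $F_\pm(c,\cdot)$ send $\mathcal C^{(k)}$ into $\mathcal C^{(k+1)}$. Also, $\ell\ge0$ on $\mathcal C^{(k)}$ for $k<m$.

Repeat the proof of (3.5), using $\mathcal C^{(k)}$ at time $k$. It shows that $u_k\ge0$ for $k\le m$ on every trajectory of $\Phi$ from $\mathbf e$. By (3.4) and Lemma 2.3(ii), the energy of $\Theta_0$ from the corresponding initial state is at least $mV(\mathbf e)/\mathrm{tr}\,L$. The function $f$ would thus give a computable bound on $m$, and a finite search would decide solvability. ∎

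**Remark 3.9.** The theorem concerns exact tests. If $\|R-I\|\le\eta<1$ in the spectral norm, Proposition 2.2 gives

$$
(1-\eta)\,r(\mathcal L_I)\le\rho\le(1+\eta)\,r(\mathcal L_I).
$$

The operator of [6] therefore still decides whether $\alpha\rho<1$, except in a band of relative width $O(\eta)$. For the nondiagonal laws of Theorem 3.7, no algorithm decides all the cases inside that band.

## 4. Gaussian Noise and Counting Complexity

The invariant sets of Section 3 require bounded noise. For Gaussian noise we use a different reduction, which reads a permanent from the position of the stability boundary. Computing the permanent of a $0$–$1$ matrix is #P-hard [14].

**Theorem 4.1.** Fix rationals $\alpha>0$ and $\eta$ with $0<|\eta|<1$. In each dimension, let $\varepsilon$ be centered Gaussian with covariance $I+\eta(e_1e_2^\top+e_2e_1^\top)$. With $n$ part of the input, deciding the $\alpha$-stability of $\Theta_0$ is #P-hard under polynomial-time Turing reductions. This holds even for nilpotent $A$.

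*Proof.* The symbols in this proof are independent of those in Section 3. Let $P\in\{0,1\}^{m\times m}$. Take an integer $1\le\nu\le2m+1$ and rationals $t\in[0,1]$ and $\beta>0$.

*The system.* Let $i,j$ range over $1,\dots,m$, let $a,b$ range over $1,\dots,\nu$, and let $l$ range over $1,\dots,2m+2$. Let $c^{(1)},\dots,c^{(4)}$ be copies of the coordinate $c$ delayed by one to four steps. Consider the channel recursion

$$
\begin{gathered}
p_{ia}^+=|c|\,\bullet,\qquad
q_j^+=\sum_{i,a}P_{ij}|p_{ia}|\,\bullet,\qquad
y_{jb}^+=|q_j|\,\bullet,\qquad
s_l^+=|c^{(2)}|\,\bullet,\\
u^+=\sum_l|s_l|\,\bullet+\,t\sum_{j,b}|y_{jb}|\,\bullet,\qquad
c^+=\beta\big(|u|\varepsilon_1+|c^{(4)}|\varepsilon_2\big).
\end{gathered}
$$

Each $\bullet$, in each summand and for each choice of indices, stands for its own noise component other than $\varepsilon_1,\varepsilon_2$. The linear part is a delay line. Lemma 2.3 with $T=1$ thus gives a system $\Theta_0$ of polynomial size with nilpotent $A$.

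Start with $c=1$ and all other coordinates zero. Conditionally on the first three steps, $u$ at time four is centered Gaussian. Its conditional variance has the law of $S+t^2Q$, where

$$
Q=\sum_{i,j}P_{ij}X_iY_jZ_j .
$$

Here $S\sim\chi^2_{2m+2}$, $X_i,Y_j\sim\chi^2_\nu$ and $Z_j\sim\chi^2_1$ are all independent. To see this, set $X_i=\sum_ap_{ia}^2$. Given the $p_{ia}$, the $q_j$ are independent Gaussians with variances $\sum_iP_{ij}X_i$, and $\sum_by_{jb}^2=Y_jq_j^2$.

Put $F(h)=E\sqrt{S+hQ}$. Every five steps, $Ec^2$ is multiplied by $\beta^2\Psi(t)$, where

$$
\Psi(t)=E[u^2+1+2\eta|u|]=2m+3+t^2\nu^2\sum_{i,j}P_{ij}+2\eta\sqrt{2/\pi}\,F(t^2).
$$

After four steps, the second moment of each other coordinate is a fixed multiple of a delayed value of $Ec^2$. By Lemma 2.1, the system is $\alpha$-stable exactly when $\alpha^5\beta^2\Psi(t)<1$.

The number $\Psi(t)$ lies between $1-\eta^2$ and a polynomial in $m$. Bisection in $\beta$ with a stability oracle therefore computes $F(t^2)$ to any polynomial number of bits in polynomial time.

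*Recovering $EQ^m$.* Put $a_k=\prod_{i=0}^{k-1}(\frac12-i)$. The chi-square density gives

$$
ES^{1/2-m}=ES^{-1/2-m}=2^{-m-1/2}\sqrt\pi/m!\,.
$$

Dominated convergence then gives $F^{(k)}(h)=a_kE[Q^k(S+hQ)^{1/2-k}]$ for $h\ge0$ and $k\le m+1$. With $b_m=a_m2^{-m-1/2}\sqrt\pi/m!$, it follows that

$$
F^{(m)}(0)=b_mEQ^m,\qquad |F^{(m+1)}(h)|\le m|b_m|\,EQ^{m+1}.
$$

The $k$th moment of $\chi_\nu^2$ is $[\nu]_k=\nu(\nu+2)\cdots(\nu+2k-2)$. Hence each of $X_i,Y_j,Z_j$ has $L^{m+1}$ norm at most $5m$, and $EQ^{m+1}\le(125m^5)^{m+1}$.

Take the nodes $h_i=(i\theta)^2$ for $0\le i\le m$. The mean value theorem for divided differences yields

$$
\Big|\frac{m!}{b_m}F[h_0,\dots,h_m]-EQ^m\Big|\le m^3\theta^2(125m^5)^{m+1}.
$$

A rational $\theta\le1/m$ with polynomially many bits makes the right side smaller than $1/4$. Errors in the values $F(h_i)$ are amplified in the divided difference by at most $(m+1)\theta^{-2m}$. Polynomially many bits of each value therefore determine $EQ^m$ to within $1/3$. Since $EQ^m$ is an integer, rounding recovers it exactly.

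*Recovering the permanent.* Expand $Q^m$ over ordered $m$-tuples of edges of the bipartite graph of $P$. A tuple with left degrees $d_i$ and right degrees $d_j'$ contributes

$$
\prod_i[\nu]_{d_i}\prod_j[\nu]_{d'_j}[1]_{d'_j}
$$

to the expectation, where $[\nu]_0=1$. Thus $EQ^m$ is a polynomial in $\nu$ of degree at most $2m$. Interpolate it from its values at $\nu=1,\dots,2m+1$, and evaluate it at $\nu=-2$.

Since $[-2]_k=0$ for $k\ge2$, only perfect matchings contribute. Each has $m!$ orderings, and each ordering contributes $(-2)^{2m}$. The value is $m!\,4^m\,\mathrm{per}(P)$, which gives the permanent. ∎

## 5. Conclusion

For linear systems with multiplicative noise, uncorrelated channels are a convenient normalization. For CSVIU systems with a bounded rational law in sufficiently large dimension, they are the exact condition under which unforced stability is decidable. One nonzero correlation rules out every exact stability test, for discounted, counter-discounted and long-run criteria alike. It also rules out tests for finiteness of the $H_2$-norms and computable bounds on the energy of stable systems. The Lyapunov method of [6] remains useful under weak correlation as a two-sided estimate of the growth rate.

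For Gaussian noise with one correlated pair, the exact problem is #P-hard. We have not determined whether it is decidable, nor the smallest dimension in which the dichotomy holds.
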